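# LARGE DEVIATIONS FOR EMPIRICAL PROCESSES WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

Consider the empirical process of an i.i.d. sequence, indexed by a countable class $\mathfrak F$ with a finite envelope. We give a necessary and sufficient condition for the metric (Freidlin–Wentzell) form of the large deviation principle in $\ell_\infty(\mathfrak F)$, in which the level sets need not be compact. We then characterize, by a packing condition, the classes for which this principle follows, under every law, from the law of large numbers and one exponential moment of the envelope. The same form of Sanov's theorem is characterized for the Wasserstein distances $W_p$, $1\le p<\infty$. It holds for every Gaussian law on a separable Banach space. On $\mathbb R^d$ it holds if and only if the masses of the unit lattice cubes have finite Rényi entropies of all positive orders.

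*AMS subject classifications.* 60F10, 60B12, 60G50.

*Key words and phrases.* Large deviations, empirical processes, Glivenko–Cantelli classes, Wasserstein distance, Rényi entropy.

## 1. Introduction and main results.

Take independent observations $X_1,X_2,\dots$ from a law $\mu$ on a measurable space $(E,\mathscr E)$, and put
$$L_n=\frac1n\sum_{i=1}^n\delta_{X_i}.$$
Write $h(\nu)$ for the relative entropy of a probability measure $\nu$ with respect to $\mu$. Throughout, $\mathfrak F$ is a *countable* class of measurable functions whose envelope $V(x)=\sup_{f\in\mathfrak F}|f(x)|$ is finite everywhere. Let $M_V$ be the set of probability measures with $\nu(V)<\infty$. Each $\nu\in M_V$ defines a point $\nu^{\mathfrak F}=(\nu(f))_{f\in\mathfrak F}$ of the Banach space $B=\ell_\infty(\mathfrak F)$. When $\mu\in M_V$, we say that the law of large numbers (LLN) holds if $\|L_n^{\mathfrak F}-\mu^{\mathfrak F}\|\to0$ in probability.

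Wu [16] proved that, for a class totally bounded in $L^2(\mu)$, the large deviation principle (LDP) for $L_n^{\mathfrak F}$ is equivalent to the LLN, provided that
$$\int e^{\lambda V}d\mu<\infty\quad\text{for all }\lambda>0.\tag{1.1}$$
He remarked that a finite class needs only
$$\int e^{\lambda V}d\mu<\infty\quad\text{for some }\lambda>0,\tag{1.2}$$
whereas examples of de Acosta and of Gao exclude this for general infinite classes. This suggests a question: *for which classes is one exponential moment enough?*

If the level sets are required to be compact, the most natural infinite classes are ruled out at once. For the Lipschitz functions on a Polish space, for instance, (1.1) is then necessary [15]. However, the proof in [16] passes through an estimate on neighborhoods of the level sets, and this estimate makes sense without compactness. For $a>0$ set
$$K_a=\{\nu^{\mathfrak F}:\nu\in M_V,\ h(\nu)\le a\}.$$
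For $0<\kappa\le1$, consider the two bounds
$$\liminf_{n\to\infty}\frac1n\log\mathbb P\big(\|L_n^{\mathfrak F}-\nu^{\mathfrak F}\|<\delta\big)\ge-h(\nu)\quad\text{for all }\nu\in M_V,\ \delta>0,\tag{LB}$$
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\operatorname{dist}(L_n^{\mathfrak F},K_a)>\delta\big)\le-\kappa a\quad\text{for all }a,\delta>0.\tag{UB$_\kappa$}$$

We say that the *metric LDP* holds if (LB) and (UB$_1$) hold. These are the bounds of Freidlin and Wentzell [8] with the compactness requirement removed. Such principles were studied by Borovkov and Mogulskii [5], and the name is Vysotsky's [14]. When the $K_a$ are compact, the metric LDP is the usual LDP. In all cases, the standard proof of Varadhan's lemma shows that it implies
$$\frac1n\log\mathbb E\,e^{n\Psi(L_n^{\mathfrak F})}\to\sup_{\nu\in M_V}\big[\Psi(\nu^{\mathfrak F})-h(\nu)\big]$$
for every bounded uniformly continuous $\Psi$ such that $\Psi(L_n^{\mathfrak F})$ is measurable.

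Our criterion has two parts. The first concerns the bounded part of the class. With $E_N=\{V\le N\}$, it reads
$$\sup_{f\in\mathfrak F}|(L_n-\mu)(f1_{E_N})|\to0\ \text{ in probability, for every }N.\tag{GC}$$
If $\mu(V)<\infty$, this is equivalent to the LLN.

The second concerns the tails. Put $\xi(x)=(f(x))_{f\in\mathfrak F}\in B$, and $g_\phi=\phi\circ\xi$ for $\phi\in B^*$. The functions $g_\phi$ with $\|\phi\|\le1$ form the pointwise closure of the absolutely convex hull of $\mathfrak F$. Under (GC) they are $\mu$-measurable (Lemma 2), and we define
$$\Lambda(\phi)=\log\int e^{g_\phi}d\mu,\qquad \Phi_R=\{\phi\in B^*:\|\phi\|\le R,\ \Lambda(\phi)\le R\},\qquad q_R=\sup_{\phi\in\Phi_R}g_\phi .$$
The first theorem assumes no integrability of $V$.

**THEOREM 1.** *The lower bound* (LB) *is equivalent to* (GC). *For $0<\kappa\le1$, the following are equivalent:*

(i) *the upper bound* (UB$_\kappa$) *holds;*

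(ii) (GC) *holds and*
$$\int e^{\theta q_R}d\mu<\infty\quad\text{for all }R>0\text{ and }0<\theta<\kappa.\tag{1.3}$$

*In particular, the metric LDP holds if and only if* (ii) *holds with $\kappa=1$.*

We can now answer the question. Call a finite set $S\subset E$ *$s$-isolated* if, for each $x\in S$, the point $\xi(x)$ is at distance at least $s$ from the convex hull of $\{\xi(y):y\in S\setminus\{x\}\}$. Let $M(r,\varepsilon)\le\infty$ be the supremum of the cardinalities of the $\varepsilon r$-isolated subsets of $\{V\le r\}$. This number depends only on the class.

**THEOREM 2.** *The following properties of $\mathfrak F$ are equivalent:*

(i) *for every law $\mu$ satisfying* (1.2), *the metric LDP is equivalent to the LLN;*

(ii) *the metric LDP holds for every discrete law $\mu$ satisfying* (1.2);

(iii) *for every $\varepsilon>0$,*
$$\lim_{r\to\infty}\frac{\log M(r,\varepsilon)}r=0.\tag{1.4}$$

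For Lipschitz classes the norm of $B$ gives the Wasserstein distance $W_1$, and (1.4) becomes a condition on volume growth.

**COROLLARY 3.** *Let $(E,\rho)$ be a complete separable metric space, $o\in E$ and $V=\rho(o,\cdot)$. Every law satisfying* (1.2) *obeys the metric LDP in $W_1$ if and only if, for every $\varepsilon>0$, the $\varepsilon r$-separated subsets of the ball $\{V\le r\}$ have at most $e^{o(r)}$ points. A finitely generated group with a word metric has this property if and only if it has subexponential growth.*

**REMARKS.**

(i) Each $g_\phi$ with $\phi\in\Phi_R$ has an exponential moment of order one. Condition (1.3) with $\kappa=1$ asks that their supremum keep every smaller order. Since $q_R\le RV$, it follows from (1.1). As a sufficient condition, integrability of the powers $\theta<1$ of a maximal likelihood ratio goes back to Bahadur [3].

(ii) The closest earlier results are those of Arcones [1] for empirical processes and of Wang, Wang and Wu [15] for Wasserstein distances. Both give necessary and sufficient conditions for the LDP with compact level sets. Léonard and Najim [11] work with only some exponential moments, but in a weak topology on an enlarged state space. In the metric LDP for random walk trajectories under Cramér's condition (see [14]), the level sets are still totally bounded. Here they need not even be bounded. For the difficulties that arise in finite dimension without (1.2), see [7] and [12].

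(iii) The number $M(r,\varepsilon)$ is an unordered variant of the convexified packing number of Artstein, Milman, Szarek and Tomczak-Jaegermann [2].

(iv) Section 3 treats all the distances $W_p$, for which the criterion becomes explicit.

## 2. Proofs of the main results.

We use the following form of Talagrand's characterization of Glivenko–Cantelli classes [13].

**LEMMA 1 (Talagrand).** *A countable uniformly bounded class $\mathfrak H$ fails the LLN under $\mu$ if and only if there are a set $A$ with $\mu(A)>0$ and numbers $\alpha<\beta$ with the following property. For every $m$ and $\mu^{\otimes 2m}$-almost every $(x,y)\in A^m\times A^m$, some $f\in\mathfrak H$ satisfies $f(x_i)<\alpha$ and $f(y_i)>\beta$ for all $i\le m$.*

Call $\nu$ *simple* if it has a bounded density with respect to $\mu$ and is carried by some $E_N$. If $\nu\in M_V$ has density $u$ and $h(\nu)<\infty$, then the laws $\nu_N=\nu(\cdot\mid V\le N,\,u\le N)$ are simple. By dominated convergence,
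$$\|\nu_N^{\mathfrak F}-\nu^{\mathfrak F}\|\to0,\qquad h(\nu_N)\to h(\nu).\tag{2.1}$$

The set $K=\bigcup_aK_a$ is separable. Indeed, $\nu^{\mathfrak F}$ is a 1-Lipschitz function of the density of $\nu$ on the countably generated $\sigma$-field $\sigma(\mathfrak F)$, regarded as an element of $L^1(\sigma(\mathfrak F),V\mu)$. Consequently $\operatorname{dist}(L_n^{\mathfrak F},K_a)$ is measurable.

**LEMMA 2.** *Assume* (GC).

(a) *Let $T_n^N=n^{-1}\sum_{i\le n}\xi(X_i)1_{E_N}(X_i)$. For all $N,\delta,b>0$ there is a finite set $D\subset B$ such that*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\operatorname{dist}(T_n^N,D)>\delta\big)\le-b.$$

(b) *The class $\mathfrak F$ satisfies the LLN under every simple $\nu$.*

(c) *The functions $g_\phi$ and $q_R$ are $\mu$-measurable, and*
$$\Lambda(\phi)=\sup_{\nu\in M_V}\big[\phi(\nu^{\mathfrak F})-h(\nu)\big].\tag{2.2}$$

PROOF. (a) By symmetrization and the comparison theorem ([10], Theorem 4.12), the functions $|f-f'|1_{E_N}$, with $f,f'\in\mathfrak F$, also satisfy the LLN. Thus the $L^1(\mu)$ distance on the bounded class $\{f1_{E_N}\}$ is uniformly approximated by the $L^1$ distance on a finite sample. This class is therefore totally bounded in $L^1(\mu)$, and hence in $L^2(\mu)$. By Theorem 1 of [16], $T_n^N$ satisfies an LDP with compact level sets. Take for $D$ a finite $\delta/2$-net of the level set at height $b$.

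(b) Let $\nu$ be carried by $E_N$. If $A$ is a set as in Lemma 1 for $\nu$ and $\{f1_{E_N}\}$, then $A\cap\{d\nu/d\mu>0\}$ is such a set for $\mu$.

(c) The measurability of $g_\phi$ is essentially in [13]; we include the argument. Let $\nu$ be simple and carried by $E_N$, where $g=g_\phi$ is bounded. Let $g_*\le g\le g^*$ be the $\nu$-measurable envelopes of $g$ on $E_N$.

The set $\{g>g^*-\varepsilon\}$ has outer $\nu$-measure one, so its $n$th power has outer $\nu^{\otimes n}$-measure one. By (b), for large $n$ this power contains a sample with $\|L_n^{\mathfrak F}-\nu^{\mathfrak F}\|<\varepsilon$ and $|L_n(g^*)-\nu(g^*)|<\varepsilon$. Since $\phi(L_n^{\mathfrak F})=L_n(g)$, letting $\varepsilon\to0$ gives $\phi(\nu^{\mathfrak F})\ge\nu(g^*)$. The same argument for $-\phi$ gives $\phi(\nu^{\mathfrak F})\le\nu(g_*)$. Hence $g$ is $\nu$-measurable and $\phi(\nu^{\mathfrak F})=\nu(g)$.

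Taking $\nu=\mu(\cdot\mid E_N)$ shows that $g$ is $\mu$-measurable. By (2.1) and $|g|\le\|\phi\|V$, the identity $\phi(\nu^{\mathfrak F})=\nu(g)$ extends to all $\nu\in M_V$ of finite entropy. The entropy inequality $\nu(g)\le h(\nu)+\Lambda(\phi)$ now gives one half of (2.2). The laws proportional to $e^g1_{E_N}\mu$ give the other.

Finally, let $C$ be the convex hull of the points $\nu^{\mathfrak F}/(R+h(\nu))$, where $\nu\in M_V$ and $h(\nu)<\infty$. This set is separable. The functional
$$\sigma(F)=\inf\{t+R\|F-tG\|:t\ge0,\ G\in C\}$$
is sublinear on $B$. A linear form $\phi$ is dominated by $\sigma$ if and only if $\|\phi\|\le R$ and $\phi\le1$ on $C$. By (2.2), this means $\phi\in\Phi_R$. The Hahn–Banach theorem gives $q_R=\sigma\circ\xi$, which is a countable infimum of measurable functions. □

The next lemma says that a single set $\Phi_R$ detects every point that is far from $K_a$.

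**LEMMA 3.** *Assume* (GC). *For all $a,\delta>0$ there is $R$ such that, whenever $\operatorname{dist}(F,K_a)>\delta$, some $\phi\in\Phi_R$ satisfies $\phi(F)-\Lambda(\phi)\ge a$.*

PROOF. The function
$$J(G)=\inf_{\nu\in M_V}\Big[h(\nu)+\frac a\delta\|G-\nu^{\mathfrak F}\|\Big]$$
is finite, convex and $(a/\delta)$-Lipschitz on $B$, and $J(F)\ge a$. Let $\phi$ be a subgradient of $J$ at $F$. Then $\|\phi\|\le a/\delta$, and
$$h(\nu)\ge J(\nu^{\mathfrak F})\ge a+\phi(\nu^{\mathfrak F}-F)\quad\text{for all }\nu\in M_V.$$
By (2.2), $\Lambda(\phi)\le\phi(F)-a$. We now rescale $\phi$ so that $\Lambda$ is bounded independently of $F$.

The function $w(s)=s\phi(F)-\Lambda(s\phi)$ is concave and continuous on $[0,1]$ and differentiable on $(0,1)$, with $w(0)=0$ and $w(1)\ge a$. Let $s_0$ be the first point at which $w=a$. For $0<s<s_0$, put $\nu_s=e^{sg_\phi-\Lambda(s\phi)}\mu$. Concavity gives $w'(s)=\phi(F)-\nu_s(g_\phi)\ge0$, so
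$$h(\nu_s)=s\nu_s(g_\phi)-\Lambda(s\phi)\le w(s)\le a.$$

Choose $N\ge1$ with $\mu(E_N^c)\le e^{-2a}/4$. The inequality $\nu(A)\log(1/\mu(A))\le h(\nu)+\log2$, applied to $A=E_N^c$, yields
$$\tfrac12\le\nu_s(E_N)\le\exp\big(Na/\delta-\Lambda(s\phi)\big).$$
Letting $s\uparrow s_0$, we get $s_0\phi\in\Phi_R$ with $R=1+Na/\delta$. Since $w(s_0)=a$, this form has the required property. □

**PROOF OF THEOREM 1.** *Each of* (LB) *and* (UB$_\kappa$) *implies* (GC). Suppose that (GC) fails for some $N$, and take $A,\alpha,\beta$ from Lemma 1. We may assume $A\subset E_N$, because the truncated functions vanish elsewhere. Put $\pi=\mu(A)$ and $\delta=\pi(\beta-\alpha)/8$. We claim that, for each fixed $F\in B$, the event
$$\{\|L_n^{\mathfrak F}-F\|\le2\delta,\ L_n(A)\ge\pi/2\}$$
is null.

Otherwise, fix the indices of the observations that fall in $A$ and, by Fubini's theorem, the values of the others. This gives $m\ge\pi n/2$ and a set $S\subset A^m$ of positive measure such that
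$$\Big\|\sum_{i\le m}\xi(x_i)-\sum_{i\le m}\xi(y_i)\Big\|\le4\delta n\le m(\beta-\alpha)\quad\text{for all }x,y\in S.$$
This contradicts Lemma 1 and proves the claim.

Since $K$ is separable, the claim and Hoeffding's inequality give
$$\mathbb P\big(\operatorname{dist}(L_n^{\mathfrak F},K)\le\delta\big)\le\mathbb P\big(L_n(A)<\pi/2\big)\le e^{-n\pi^2/2}.$$
So (UB$_\kappa$) fails. Also (LB) fails for $\nu=\mu(\cdot\mid E_{N'})$, once $N'$ is so large that $h(\nu)<\pi^2/2$.

(GC) *implies* (LB). Let $\nu$ be simple, with density $u$. A change of measure gives
$$\mathbb P\big(\|L_n^{\mathfrak F}-\nu^{\mathfrak F}\|<\delta\big)\ge e^{-n(h(\nu)+\varepsilon)}\,\nu^{\otimes n}\big(\|L_n^{\mathfrak F}-\nu^{\mathfrak F}\|<\delta,\ L_n(\log u)\le h(\nu)+\varepsilon\big).$$
The last probability tends to one by Lemma 2(b). The general case follows from (2.1).

(i) ⇒ (ii). We already know that (GC) holds. Fix $R$, choose $N$ with $\mu(E_N)\ge e^{-1}$, and put $c=R(N+2)$. By (2.2), every $\phi\in\Phi_R$ is at most $a+R$ on $K_a$.

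Suppose that $q_R(X_1)>n(a+c)$ and $X_2,\dots,X_n\in E_N$. Then some $\phi\in\Phi_R$ satisfies $\phi(L_n^{\mathfrak F})>a+2R$, and so $\operatorname{dist}(L_n^{\mathfrak F},K_a)>1$. Therefore
$$e^{-n}\mu\big(q_R>n(a+c)\big)\le e^{-\kappa an+o(n)}.$$
For large $a$, monotonicity in $t$ gives
$$\limsup_{t\to\infty}\frac1t\log\mu(q_R>t)\le\frac{1-\kappa a}{a+c}.$$
Letting $a\to\infty$ proves (1.3).

(ii) ⇒ (i). Fix $a,\delta,\varepsilon>0$ and $0<\theta<\kappa$, and take $R$ from Lemma 3. Since $g_\phi\ge-RV$, there is $c\ge0$ such that $\Lambda\ge-c$ on $\Phi_R$. By (1.3), we can choose $N$ with
$$e^c\int_{E_N^c}e^{\theta q_R}d\mu\le\varepsilon.$$

Take $D$ from Lemma 2(a), with radius $\varepsilon/R$ and $b=a$. As $\phi$ ranges over $\Phi_R$, the vectors $(\Lambda(\phi),(\phi(G))_{G\in D})$ form a bounded subset of a finite-dimensional space. Choose $\phi_1,\dots,\phi_m\in\Phi_R$ whose vectors form an $\varepsilon$-net of this set in the maximum norm, and put
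$$u_j=g_{\phi_j}1_{E_N}+q_R1_{E_N^c}-\Lambda(\phi_j).$$
Since $\theta<1$, Jensen's inequality gives
$$\int e^{\theta u_j}d\mu\le\Big(\int e^{g_{\phi_j}-\Lambda(\phi_j)}d\mu\Big)^\theta+\varepsilon=1+\varepsilon.\tag{2.3}$$

Suppose that $\operatorname{dist}(L_n^{\mathfrak F},K_a)>\delta$ and $\operatorname{dist}(T_n^N,D)\le\varepsilon/R$. Take $\phi$ from Lemma 3 and an approximating $\phi_j$. Then $|\phi(T_n^N)-\phi_j(T_n^N)|\le3\varepsilon$, and hence
$$a\le\phi(T_n^N)+L_n(q_R1_{E_N^c})-\Lambda(\phi)\le L_n(u_j)+4\varepsilon.$$
By (2.3) and Chebyshev's inequality,
$$\mathbb P\big(\operatorname{dist}(L_n^{\mathfrak F},K_a)>\delta\big)\le m(1+\varepsilon)^ne^{-n\theta(a-4\varepsilon)}+e^{-an+o(n)}.$$
Let $n\to\infty$, then $\varepsilon\to0$, and then $\theta\uparrow\kappa$. □

**PROOF OF THEOREM 2.** (i) ⇒ (ii). For a discrete law with $\mu(V)<\infty$, the vector $\xi(X_1)$ is Bochner integrable. Hence the LLN holds.

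(iii) ⇒ (i). By Theorem 1, it is enough to prove (1.3) with $\kappa=1$ under (GC) and (1.2). Take $\lambda$ from (1.2), and fix $R>0$ and $0<\eta<1$. For $t>0$, set
$$A=\{V\le t/\lambda,\ q_R>t\},\qquad\tau=e^{R-(1-\eta)t}.$$
Suppose that $\mu(A)>0$. Draw $m=\lceil\mu(A)/(2\tau)\rceil$ independent points $Y_1,\dots,Y_m$ from $\mu(\cdot\mid A)$. Call $i$ *good* if $\xi(Y_i)$ is at distance at least $\eta t/R$ from the convex hull of the other $\xi(Y_j)$. This is a measurable event.

Condition on $Y_i=x$, and pick $\phi\in\Phi_R$ with $g_\phi(x)>t$. By Chebyshev's inequality, $\mu(g_\phi>(1-\eta)t)\le\tau$. So, with probability at least $1-(m-1)\tau/\mu(A)\ge1/2$, all the other points satisfy $g_\phi\le(1-\eta)t$. In that case $i$ is good.

Some realization therefore has at least $m/2$ good indices, and the corresponding points form an $(\eta t/R)$-isolated set. Thus $\mu(A)\le4\tau M(t/\lambda,\eta\lambda/R)$, and
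$$\mu(q_R>t)\le e^{-t}\int e^{\lambda V}d\mu+4e^{R-(1-\eta)t}M(t/\lambda,\eta\lambda/R).$$
By (1.4), the right side is at most $e^{-(1-\eta)t+o(t)}$. Since $\eta$ is arbitrary, (1.3) follows.

(ii) ⇒ (iii). Suppose that (1.4) fails. Then there are $\varepsilon,c\in(0,1)$ and, for $r$ in a sequence tending to infinity, $\varepsilon r$-isolated sets $S_r\subset\{V\le r\}$ with $|S_r|\ge e^{2cr}$. For $x\in S_r$ write $z_x=\xi(x)/r$. By the Hahn–Banach theorem there is $\phi_x\in B^*$ with
$$\|\phi_x\|\le1,\qquad\phi_x(z_y)\le\phi_x(z_x)-\varepsilon\quad\text{for }y\in S_r\setminus\{x\}.\tag{2.4}$$

A form chosen at one scale may be large at another, and we first remove this interference. We shall select radii $r_k\ge k$, sets $T_k\subset S_{r_k}$ with $|T_k|\ge e^{cr_k}$, and forms $\psi_x$ of norm at most $4/\varepsilon$, such that for every $x\in T_k$,
$$g_{\psi_x}(x)=r_k,\qquad g_{\psi_x}(y)\le(1-\varepsilon/4)\,r_l\quad\text{for }y\in T_l,\ (l,y)\ne(k,x).\tag{2.5}$$

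The unit ball of $B^{**}$ is weak\* compact. It therefore contains a point $\zeta$ such that every weak\* neighborhood $W$ of $\zeta$ satisfies
$$\limsup_r\frac{|\{x\in S_r:z_x\in W\}|}{|S_r|}>0.\tag{2.6}$$
Otherwise, finitely many neighborhoods, each containing a vanishing proportion of the points, would cover the ball.

We argue by induction on $k$, with the extra requirement $|\zeta(\psi_x)|\le1/4$. Assume that the steps $l<k$ are complete. The set $W$ on which all the earlier forms are less than $1/2$ is a weak\* neighborhood of $\zeta$. By (2.6), for arbitrarily large $r$, a fixed positive proportion of the points $x\in S_r$ have $z_x\in W$.

Put $\eta=\varepsilon/8$. Among these points, the pigeonhole principle gives a set $S'$ on which each of the following functions of $x$ oscillates by at most $\eta$:
$$\phi_x(z_x),\qquad\zeta(\phi_x),\qquad\phi_x(\xi(y)/r_l)\quad(y\in T_l,\ l<k).$$
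Let $\bar\phi$ be the average of the $\phi_x$ over $S'$. A second use of the pigeonhole principle gives $T_k\subset S'$ on which $\bar\phi(z_x)$ oscillates by at most $\eta$. Both steps retain a proportion that does not depend on $r$. We can therefore choose $r=r_k\ge k$ so large that $|T_k|\ge\max(3,e^{cr_k})$.

For distinct $x,y\in S'$, (2.4) gives $\phi_y(z_x)\le\phi_x(z_x)+\eta-\varepsilon$. Averaging over $y$, we find that $v_x:=(\phi_x-\bar\phi)(z_x)$ satisfies
$$2\ge v_x\ge(1-1/|S'|)(\varepsilon-\eta)\ge\varepsilon/2.$$
For $x\in T_k$, put $\psi_x=(\phi_x-\bar\phi)/v_x$. Then $\|\psi_x\|\le4/\varepsilon$ and $\psi_x(z_x)=1$. For the other points $y\in T_k$,
$$\psi_x(z_y)\le1-(\varepsilon-\eta)/v_x\le1-\varepsilon/4.$$
At $\zeta$, and at the earlier points $\xi(y)/r_l$, the form $\psi_x$ has absolute value at most $2\eta/\varepsilon=1/4$. The earlier forms are less than $1/2$ at the new points $z_x$, by the choice of $W$. This completes the induction and proves (2.5).

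Now put $b=1-\min(c,\varepsilon/8)$, and define
$$\mu=Z^{-1}\sum_k\frac{e^{-br_k}}{|T_k|}\sum_{x\in T_k}\delta_x,$$
where $Z$ is the normalizing constant. This discrete law satisfies (1.2) with $\lambda=b/2$. By (2.5), for $x\in T_k$,
$$Z\int e^{g_{\psi_x}}d\mu\le e^{(1-b-c)r_k}+\sum_le^{(1-\varepsilon/4-b)r_l}\le1+\sum_le^{-\varepsilon l/8}.$$
So all the forms $\psi_x$ belong to a single $\Phi_R$. Then $q_R\ge r_k$ on $T_k$, and $\int e^{bq_R}d\mu=\infty$. Since $b<1$, Theorem 1 shows that the metric LDP fails. □

**PROOF OF COROLLARY 3.** The 1-Lipschitz functions vanishing at $o$ form a compact metrizable set under pointwise convergence. Let $\mathfrak F$ be a countable dense subset. Its envelope is $\rho(o,\cdot)$, and the Kantorovich–Rubinstein formula gives $\|\nu^{\mathfrak F}-\nu'^{\mathfrak F}\|=W_1(\nu,\nu')$. The LLN holds for every law with a finite first moment. Since $W_1(\delta_x,\nu)=\int\rho(x,y)\,d\nu(y)$, a set is $s$-isolated exactly when it is $s$-separated. The first assertion thus follows from Theorem 2.

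In a finitely generated group, a ball of radius $r$ has $e^{\omega r+o(r)}$ elements for some $\omega\ge0$, by submultiplicativity. If $\omega=0$, then (1.4) is immediate. If $\omega>0$, a maximal $(r/2)$-separated subset of the ball has at least $e^{\omega r/2+o(r)}$ elements. □

## 3. Extension to the Wasserstein distances.

Let $(E,\rho)$ be a complete separable metric space and let $1\le p<\infty$. Let $\mathcal P_p$ be the space of laws with a finite $p$th moment, equipped with the distance $W_p$. In this section (LB) and (UB$_\kappa$) refer to $L_n$ in this space, with
$$K_a=\{\nu\in\mathcal P_p:h(\nu)\le a\}.$$
We do not assume that $\mu\in\mathcal P_p$.

By [15], the LDP with compact level sets holds in $W_p$ if and only if
$$\int e^{\lambda\rho(o,x)^p}d\mu(x)<\infty\quad\text{for all }\lambda>0.\tag{3.1}$$
This excludes the normal law as soon as $p\ge2$.

### 3.1. The general criterion.

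Theorem 1 does not apply directly when $p>1$, so we give a separate proof. The role of $q_R$ is played by
$$Q_R(x)=-\log\int e^{-R\rho(x,y)^p}d\mu(y).$$
By the entropy inequality,
$$Q_R(x)=\min_\nu\Big[h(\nu)+R\int\rho(x,y)^p\,d\nu(y)\Big].\tag{3.2}$$
The minimum is attained at the law $\nu_x\in\mathcal P_p$ proportional to $e^{-R\rho(x,\cdot)^p}\mu$.

**THEOREM 4.** *The bound* (LB) *holds in $W_p$ for every $\mu$. For $0<\kappa\le1$, the bound* (UB$_\kappa$) *holds in $W_p$ if and only if*
$$\int\Big(\int e^{-R\rho(x,y)^p}d\mu(y)\Big)^{-\theta}d\mu(x)<\infty\quad\text{for all }R>0\text{ and }0<\theta<\kappa.\tag{3.3}$$

PROOF. Under any $\nu\in\mathcal P_p$ we have $W_p(L_n,\nu)\to0$ almost surely. The change of measure used in Theorem 1 therefore gives (LB).

Assume (UB$_\kappa$), and let $n\ge2$. If $\operatorname{dist}(L_n,K_a)\le1/2$, then $L_n$ has a coupling of cost at most one with some $\nu\in K_a$. Write this coupling as $n^{-1}\sum_i\delta_{X_i}\otimes\nu_i$. Then $\int\rho(X_1,y)^pd\nu_1(y)\le n$, and $\nu=s\nu_1+(1-s)\nu'$ with $s=1/n$ and some law $\nu'$.

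Apply the inequality $(u+v)\log(u+v)\ge u\log u+v\log v$ to the densities of the two terms. Since $h(\nu')\ge0$, we get
$$h(\nu)\ge sh(\nu_1)+s\log s+(1-s)\log(1-s)\ge sh(\nu_1)-1.$$
By (3.2), it follows that $Q_R(X_1)\le n(a+R+1)$. Hence
$$\mu\big(Q_R>n(a+R+1)\big)\le\mathbb P\big(\operatorname{dist}(L_n,K_a)>1/2\big)\le e^{-\kappa an+o(n)}.$$
Letting $a\to\infty$ gives $\limsup_{t\to\infty}t^{-1}\log\mu(Q_R>t)\le-\kappa$, which proves (3.3).

Conversely, assume (3.3). Fix $a,\delta,\varepsilon>0$ and $0<\theta<\kappa$, and put $R=a/\delta^p$. Choose disjoint Borel sets $A_1,\dots,A_m$, of positive measure and diameter at most $\varepsilon$, such that the complement $A_0$ of their union satisfies
$$\int_{A_0}e^{\theta Q_R}d\mu\le\varepsilon.$$
Let $n_j$ be the number of observations in $A_j$, and let $n'=n-n_0$. Define
$$\hat\nu=\frac1n\Big[\sum_{j=1}^mn_j\,\mu(\cdot\mid A_j)+\sum_{i:X_i\in A_0}\nu_{X_i}\Big],\qquad H=\sum_{j=1}^mn_j\log\frac{n_j}{n'\mu(A_j)}\ge0,$$
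with $H=0$ if $n'=0$. Couple each observation with the law that replaces it in $\hat\nu$. By the convexity of $h$ and (3.2),
$$n\big[h(\hat\nu)+RW_p^p(L_n,\hat\nu)\big]\le nR\varepsilon^p+Y,\qquad Y:=H+\sum_{i:X_i\in A_0}Q_R(X_i).$$
If $\operatorname{dist}(L_n,K_a)>\delta$, then either $h(\hat\nu)>a$ or $W_p(L_n,\hat\nu)>\delta$. In both cases $Y\ge n(a-R\varepsilon^p)$.

Since $e^{\theta H}\le e^H$, summing over the possible counts gives
$$\mathbb Ee^{\theta Y}\le\sum_{n_0=0}^n\binom n{n_0}\varepsilon^{n_0}\sum_{n_1+\dots+n_m=n'}\binom{n'}{n_1,\dots,n_m}\prod_{j=1}^m\Big(\frac{n_j}{n'}\Big)^{n_j}\le(n+1)^m(1+\varepsilon)^n.$$
Here we used that each term of the inner sum is a multinomial probability. Apply Chebyshev's inequality, and let $n\to\infty$, $\varepsilon\to0$ and $\theta\uparrow\kappa$, in this order. □

**REMARK.** If $\mu$ has no atoms and (3.1) fails, the upper bound with rate $h$ cannot hold for all closed sets. Thus the metric form cannot be upgraded to the usual one. To see this, let $C$ consist of all measures $n^{-1}\sum_{i\le n}\delta_{x_i}$, $n\ge1$, with $\rho(o,x_1)^p\ge n$. A $W_p$-convergent sequence in $C$ has uniformly integrable $p$th moments, so $n$ stays bounded along it. Its limit is then finitely supported and has infinite entropy. The upper bound for $\overline C$ would force $n^{-1}\log\mu(\rho(o,\cdot)^p\ge n)\to-\infty$, which is (3.1).

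### 3.2. Euclidean spaces and Gaussian laws.

For Gaussian laws we need two classical estimates. The first follows from Borell's isoperimetric inequality [4], and the second from the Cameron–Martin formula (see [9], Chapter 4).

**LEMMA 4.** *Let $\gamma$ be a centered Gaussian law on a separable Banach space, and let $O$ be the unit ball of its Cameron–Martin space. If $A$ is a closed symmetric set with $\gamma(A)\ge1/2$, then for every $s\ge0$,*
$$\gamma(A+sO)\ge1-e^{-s^2/2},\qquad\gamma(A+y)\ge\tfrac12e^{-s^2/2}\quad\text{for all }y\in sO.$$

**THEOREM 5.** *Let $1\le p<\infty$.*

(a) *Let $\mu$ be a law on $\mathbb R^d$, and put $m_k=\mu(k+[0,1)^d)$ for $k\in\mathbb Z^d$. For $0<\kappa\le1$, the bound* (UB$_\kappa$) *holds in $W_p$ if and only if*
$$\sum_{k\in\mathbb Z^d}m_k^{\,s}<\infty\quad\text{for every }s>1-\kappa.\tag{3.4}$$
*In particular, the metric LDP holds in $W_p$ if and only if this series converges for every $s>0$.*

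(b) *Every Gaussian law on a separable Banach space satisfies the metric LDP in $W_p$.*

PROOF. (a) On the cube with index $k$ we have $e^{-Q_R}\ge e^{-Rd^{p/2}}m_k$. So (3.4) implies (3.3).

For the converse, note that $|x-y|^p\ge|x-y|-1$. Hence, on the cube with index $j$,
$$e^{-Q_2}\le C\sum_im_ie^{-2|i-j|},$$
where $C$ depends only on $d$. Call $j$ *dominant* if $m_ie^{-|i-j|}\le m_j$ for all $i$. On a dominant cube the last display gives $e^{-Q_2}\le C'm_j$. By (3.3),
$$\sum_{j\text{ dominant}}m_j^{1-\theta}<\infty\quad\text{for }0<\theta<\kappa.$$

Given any $k$, choose $j$ to maximize $m_je^{-|j-k|}$. Then $m_k\le m_je^{-|j-k|}$, and the triangle inequality shows that $j$ is dominant. Therefore
$$\sum_km_k^{1-\theta}\le\sum_{j\text{ dominant}}m_j^{1-\theta}\sum_ke^{-(1-\theta)|j-k|}<\infty.$$

(b) We bound the measure of a ball with a random center by isoperimetry, an idea used by Dereich [6]. By translation we may assume that the law $\gamma$ is centered. Let $A$ be a closed centered ball, of radius $r$, with $\gamma(A)\ge1/2$. If $x\in A+y$ with $y\in sO$, then the ball of radius $2r$ about $x$ contains $A+y$. By Lemma 4,
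$$Q_R(x)\le s^2/2+\log2+R(2r)^p$$
outside a set of measure at most $e^{-s^2/2}$. Hence $e^{\theta Q_R}$ is integrable for every $\theta<1$, and Theorem 4 applies. □

**REMARKS.** Condition (3.4) does not involve $p$, and it is unchanged when the cubes are permuted. With $\kappa=1$ it holds whenever $\mu$ has moments of all orders. It thus covers the lognormal law, which has no exponential moment.

If $\mu$ has a density comparable to $(1+|x|)^{-\beta}$ with $\beta>d$, the largest admissible $\kappa$ is $1-d/\beta$. For the Cauchy law on the line, the upper bound holds in every $W_p$ with one half of the entropy, and with no larger fraction.

## Concluding remarks.

(i) The bound (UB$_\kappa$) is equivalent to an almost sure statement of Erdős–Rényi type. Let $L_{j,n}$ be the empirical measure of $X_{j+1},\dots,X_{j+n}$. Then (UB$_\kappa$) holds if and only if
$$\max_{0\le j\le e^{bn}}\operatorname{dist}(L_{j,n}^{\mathfrak F},K_a)\to0\quad\text{a.s., whenever }0<b<\kappa a.$$
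One direction is the Borel–Cantelli lemma. For the other, the maximum includes $\lfloor e^{bn}/n\rfloor$ independent windows, which forces the probability in (UB$_\kappa$) to be $O(ne^{-bn})$. The same equivalence holds in $W_p$.

(ii) If $E$ is a separable Banach space and $\mathfrak F$ is a countable norming subset of its dual ball, then (GC) is automatic and the $g_\phi$ are the continuous linear forms on $E$. Condition (1.3) with $\kappa=1$ is therefore necessary and sufficient for the metric form of Cramér's theorem in $E$.

(iii) Our results concern the bounds (LB) and (UB$_\kappa$). For a general class with noncompact level sets, we have not characterized the stronger upper bound over all closed sets.
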